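# A Short Proof that Certain Adaptive Enrichment Designs Cannot be Dominated by Any Standard Design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Rosenblum (2014) showed that each design in a class of two-stage adaptive enrichment designs strongly controls the familywise Type I error rate at level 0.05, and that no standard design of the same total sample size matches its overall power at two alternatives. The hard part, error control, was quoted from the supplementary material of an earlier paper. We give a short, self-contained proof of the whole theorem. One identity for the final test statistic gives the power comparisons and reduces error control to a single inequality for normal random variables. We prove that inequality by a convexity argument, which covers all treatment effects and design parameters at once. The only computation is a table with six rows, which can be checked with univariate normal tables and a calculator.

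*Some key words:* Adaptive enrichment design; Familywise Type I error rate; Log-concavity; Overall power

## 1. INTRODUCTION

Rosenblum (2014), in "Adaptive Randomized Trial Designs that Cannot be Dominated by Any Standard Design at the Same Total Sample Size," shows that a preplanned change in enrollment criteria can yield power that no standard design attains. The designs in question may restrict the second stage of a trial to one subpopulation. They then compare the pooled z-statistic with the usual, unadjusted critical value.

The main result, Theorem 2 of that paper, has four parts. Three concern power. The other asserts strong control of the familywise Type I error rate. Rosenblum calls the proof of this part challenging and refers the reader to Rosenblum and van der Laan (2011, Section C of Supplementary Materials).

We prove all four parts without using any result from either paper. The difficult case arises when treatment benefits the combined population but not the subpopulation that may be selected. First stage data from the other subpopulation then push the final statistic toward a false rejection.

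We bound the probability of this error by replacing the logarithm of the normal distribution function with tangent lines. The slopes are chosen so that the unknown treatment effect cancels. The design then enters only through a point in the plane, and this point always lies in a fixed disc. The points at which the bound can be made at most 0.05 form a convex set, so it suffices to exhibit a polygonal line in that set passing above the disc.

## 2. RELATED WORK

Tsiatis and Mehta (2003) and Jennison and Turnbull (2006) showed that certain designs that adapt the sample size can be matched or improved by group sequential designs. Rosenblum (2014, 2015) showed that the situation differs for enrichment designs, using a class introduced by Rosenblum and van der Laan (2011). Our references to numbered results are to the 2014 version. We know of no later proof of the theorem. We did not have access to the supplement of the 2011 paper, and rely on Rosenblum (2014) for its description.

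Our treatment of power condenses Rosenblum's argument, which passes through his Theorem 1 and Lemmas 1, 3, 5–7 and 9–11. Two ideas are taken from it. One is to write the second stage statistic as its conditional mean plus independent noise. The other is to apply the Neyman–Pearson argument at a particular null distribution.

Our contribution is the proof of error control. It uses exponential tilting, a standard device. The closest use known to us is that of Botev (2017), who builds on Genz (1992) to obtain deterministic upper bounds for individual multivariate normal probabilities. We make a bound of this kind uniform over a family of probabilities. To do so we use the fact that perspective maps preserve convexity (Boyd and Vandenberghe, 2004, Section 2.3.3). Both tools are derived below in the form needed.

## 3. PROBLEM DEFINITION

### 3.1. Data Structure, Assumptions, and Hypotheses

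The setting is that of Rosenblum (2014). Subpopulations 1 and 2 make up known proportions $p_1\in(0,1)$ and $p_2=1-p_1$ of the combined population, which is labeled $C$. Stage $w\in\{1,2\}$ enrolls $f_wn$ participants, where $f_1+f_2=1$ and $0.05\le f_1\le 0.95$. Stage 1 enrolls from $C$, and stage 2 enrolls either from $C$ or from subpopulation 1. A stage that enrolls from $C$ does so in proportions $p_1,p_2$. Within each stage and subpopulation, half of the participants are assigned at random to each arm.

Participant $i$ has subpopulation $S_i$, arm $T_i\in\{0,1\}$ and outcome $Y_i$. Given the labels $(S_i,T_i)$ in a stage and all earlier data, the outcomes in that stage are independent and normal, with means $\mu_{S_iT_i}$ and known variance $\sigma^2$. The vector $\mu=(\mu_{10},\mu_{11},\mu_{20},\mu_{21})\in\mathbb R^4$ is unknown.

Write $\Delta_s=\mu_{s1}-\mu_{s0}$ and $\Delta_C=p_1\Delta_1+p_2\Delta_2$. The null hypotheses are $H_{0C}:\Delta_C\le0$ and $H_{01}:\Delta_1\le0$. For a given $\Delta_{\min}>0$, both are false at each of the alternatives
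$$\omega_C:\ \mu=(0,\Delta_{\min},0,\Delta_{\min});\qquad \omega_1:\ \mu=(0,\Delta_{\min},0,0).$$

### 3.2. Designs and Overall Power

A design specifies $f_1$, a decision $D\in\{C,1\}$ naming the stage 2 population, and a set of null hypotheses to reject. The decision is a measurable function of the stage 1 data, and the rejected set is a measurable function of all the data.

A design *strongly controls the familywise Type I error rate* at level $\alpha$ if, for every $\mu$, it rejects some true null hypothesis with probability at most $\alpha$. Its *overall power* is the probability that it rejects some false null hypothesis. A *standard design* has strong control at level $\alpha$ and always takes $D=C$; its testing procedure is otherwise arbitrary.

Throughout, $\alpha=0.05$ and $z=\Phi^{-1}(0.95)$, where $\Phi$ is the standard normal distribution function. Its density is denoted by $\phi$.

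### 3.3. Statistics

For a set $I$ of participants divided equally between the arms, the standardized difference of sample means is
$$\frac{1}{\sigma|I|^{1/2}}\sum_{i\in I}(2T_i-1)Y_i .$$
Denote it by $Z_s^{(1)}$ when $I$ is subpopulation $s$ in stage 1, by $Z^{(w)}$ when $I$ is stage $w$, and by $Z^{\rm TOTAL}$ when $I$ is the whole trial. Then
$$Z^{(1)}=p_1^{1/2}Z_1^{(1)}+p_2^{1/2}Z_2^{(1)},\qquad Z^{\rm TOTAL}=f_1^{1/2}Z^{(1)}+f_2^{1/2}Z^{(2)}.\tag{1}$$

Let $\delta_j=n^{1/2}\Delta_j/(2\sigma)$ for $j\in\{1,2,C\}$. The statistics $Z_1^{(1)},Z_2^{(1)}$ are independent and normal with unit variance, and $Z_s^{(1)}$ has mean $(f_1p_s)^{1/2}\delta_s$. Given the stage 1 data, $Z^{(2)}$ is normal with unit variance and mean $f_2^{1/2}\delta_D$.

## 4. UPPER BOUND ON A NORMAL PROBABILITY

The following inequality handles the difficult case of error control.

**LEMMA 1.** *Let $G_1,G_2,U$ be independent normal variables with unit variance, where $EG_1\le0$, $EU=0$ and $EG_2$ is arbitrary. If $a,b\ge0$ and $a^2+b^2\le0.95$, then*
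$$P\left\{G_2\le G_1,\ \ aG_1+bG_2+(1-a^2-b^2)^{1/2}U>z\right\}\le0.05.\tag{2}$$

Appendix A contains the proof.

## 5. DEFINITION OF THE CLASS $\mathcal A_*$

For $\theta\in\mathbb R$ and $f_1\in[0.05,0.95]$, the design $A_{\theta,f_1}$ sets
$$D=1\ \text{ if }Z_2^{(1)}\le\min\{Z_1^{(1)},\theta\},\qquad D=C\ \text{ otherwise}.$$
It rejects $H_{0D}$ if $Z^{\rm TOTAL}>z$, and otherwise rejects nothing. These designs form the class $\mathcal A_*$.

The benchmark $\mathrm{UMP}_C$ is the standard design that rejects $H_{0C}$ exactly when $Z^{\rm TOTAL}>z$.

## 6. MAIN THEOREM

**THEOREM 1** (Rosenblum, 2014, Theorem 2). *Fix any total sample size $n>0$ and any $p_1\in(0,1)$. The following hold for every $A_{\theta,f_1}\in\mathcal A_*$.*

*(i) The familywise Type I error rate is strongly controlled at level 0.05.*

*(ii) The overall power at $\omega_C$ equals that of $\mathrm{UMP}_C$.*

*(iii) The overall power at $\omega_1$ strictly exceeds that of $\mathrm{UMP}_C$.*

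*(iv) No standard design of total sample size $n$ has overall power at least that of $A_{\theta,f_1}$ at both $\omega_C$ and $\omega_1$.*

The original statement takes $n=4\sigma^2\{z+\Phi^{-1}(1-\beta)\}^2/\Delta_{\min}^2$ for a given $\beta$. This choice plays no role in the proof, which is in Appendix B.

## 7. DISCUSSION, LIMITATIONS, AND GENERALIZATIONS

Our proof of Lemma 1 ends with a small numerical check. Any proof of part (i) must use the value of $\alpha$, because the corresponding claim at level 0.025 is false. To see this, replace $z$ by $\Phi^{-1}(0.975)$, and take $p_1=1/2$, $f_1=0.95$, $\Delta_1=0$ and $EZ_2^{(1)}=2^{1/2}$. Then $Z_1^{(1)}-Z_2^{(1)}$ is independent of $Z^{(1)}$. As $\theta\to\infty$, the probability of falsely rejecting $H_{01}$ therefore tends to
$$\Phi(-1)\,\Phi\{0.95^{1/2}-\Phi^{-1}(0.975)\}=0.0257\ldots>0.025.$$

The proof of part (i) uses only one feature of the decision rule, namely that $D=1$ implies $Z_2^{(1)}\le Z_1^{(1)}$. It applies to every rule with this feature.

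The argument also allows known, unequal variances $\sigma_{st}^2$. Put $V_s=2(\sigma_{s0}^2+\sigma_{s1}^2)$ and $V_C=p_1V_1+p_2V_2$. Standardize each stagewise difference of means by its own standard error, and define $Z^{\rm TOTAL}$ by the second identity in (1). The weights in the first identity become $(p_sV_s/V_C)^{1/2}$, and $\delta_j$ becomes $\Delta_j(n/V_j)^{1/2}$. The proofs of (i) and (iii) carry over, since $\delta_C<\delta_1$ still holds at $\omega_1$. If $V_1\le V_2$, then $\delta_C\le\delta_1$ at $\omega_C$, so the overall power there is at least that of $\mathrm{UMP}_C$.

We do not treat the augmented designs in Section 8 of Rosenblum (2014), which can reject both hypotheses and lie outside the main theorem.

## REFERENCES

Botev, Z. I. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Statist. Soc. B* **79**, 125–148. arXiv:1603.04166.

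Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.

Genz, A. (1992). Numerical computation of multivariate normal probabilities. *J. Comput. Graph. Statist.* **1**, 141–149.

Jennison, C. and Turnbull, B. W. (2006). Adaptive and nonadaptive group sequential tests. *Biometrika* **93**, 1–21.

Rosenblum, M. (2014). Adaptive randomized trial designs that cannot be dominated by any standard design at the same total sample size. *Johns Hopkins University, Dept. of Biostatistics Working Papers*, Working Paper 260.

Rosenblum, M. (2015). Adaptive randomized trial designs that cannot be dominated by any standard design at the same total sample size. *Biometrika* **102**, 191–202.

Rosenblum, M. and van der Laan, M. J. (2011). Optimizing randomized trial designs to distinguish which subpopulations benefit from treatment. *Biometrika* **98**, 845–860.

Tsiatis, A. A. and Mehta, C. (2003). On the inefficiency of the adaptive design for monitoring clinical trials. *Biometrika* **90**, 367–378.

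## APPENDIX A. PROOF OF LEMMA 1

Increasing $G_1$ only enlarges the event in (2), so we may assume $EG_1=0$. Let $\pi$ be the probability of that event, and put
$$\tau=\frac{EG_2}{\sqrt2},\qquad k=\sqrt2\,b,\qquad r=\frac{a-b}{\sqrt2},\qquad q=(1-r^2)^{1/2},\qquad (x,y)=(kq,kr).$$
The variables $(G_1-G_2)/\sqrt2+\tau$ and $aG_1+bG_2+(1-a^2-b^2)^{1/2}U-k\tau$ are standard bivariate normal with correlation $r$. The event says that the first is at least $\tau$ and the second exceeds $z-k\tau$. Conditioning on the second gives
$$\pi=\int_{z-k\tau}^\infty\Phi\!\left(\frac{r\nu-\tau}{q}\right)\phi(\nu)\,d\nu.\tag{3}$$

**Step 1: a bound free of $\tau$.** For $\xi\ge0$, $\eta\in\mathbb R$ and $c>0$, define
$$\ell(\xi)=\sup_{u\in\mathbb R}\{\log\Phi(u)-\xi u\},$$
$$\Psi(\xi,\eta,c)=\ell(\xi)+\sup_{h\in\mathbb R}\left\{c(h-z)+\log\int_h^\infty e^{\eta\nu}\phi(\nu)\,d\nu\right\}.\tag{4}$$
The function $\ell$ is finite, with $\ell(0)=0$. The integral in (4) equals $e^{\eta^2/2}\Phi(\eta-h)$, so substituting $u=\eta-h$ gives
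$$\Psi(\xi,\eta,c)=\ell(\xi)+\ell(c)-cz+c\eta+\eta^2/2.\tag{5}$$

For any $c>0$, apply $\Phi(u)\le\exp\{\ell(cx)+cxu\}$ to the integrand of (3). This yields
$$\log\pi\ \le\ \ell(cx)-ck\tau+\log\int_{z-k\tau}^\infty e^{cy\nu}\phi(\nu)\,d\nu\ \le\ \Psi(cx,cy,c),$$
where the last step takes $h=z-k\tau$ in (4). It therefore suffices to show that $(x,y)$ belongs to
$$K=\{(x',y'):\ x'\ge0,\ \ \Psi(cx',cy',c)\le\log\alpha\ \text{ for some }c>0\}.$$

**Step 2: $K$ is convex.** By Hölder's inequality, the logarithm of the integral in (4) is convex in $\eta$. Suprema of convex functions are convex, so $\Psi$ is convex.

Suppose $Q,Q'\in K$, with constants $c,c'$. Given $0\le\gamma\le1$, define $\bar c$ by $1/\bar c=\gamma/c+(1-\gamma)/c'$. Then
$$\bar c\,\bigl(\gamma Q+(1-\gamma)Q',\,1\bigr)=\frac{\gamma\bar c}{c}\,(cQ,c)+\frac{(1-\gamma)\bar c}{c'}\,(c'Q',c').$$
The right side is a convex combination of points at which $\Psi\le\log\alpha$. Hence $\gamma Q+(1-\gamma)Q'\in K$.

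**Step 3: $(x,y)$ lies in a disc.** Since $(k+r)^2+r^2=a^2+b^2\le0.95$, we have $(k+r)^2+0.05r^2\le0.95q^2$. By the Cauchy–Schwarz inequality,
$$(k+1.02r)^2\le\{(k+r)^2+0.05r^2\}\left(1+\frac{0.02^2}{0.05}\right)\le0.9576\,q^2\le(0.98q)^2.$$
Thus $k\le0.98q-1.02r$. Multiplying by $k\ge0$ gives
$$x^2+y^2\le0.98x-1.02y.\tag{6}$$
This is the disc with center $(0.49,-0.51)$ and radius $0.5002^{1/2}<0.7073$. In addition, $0\le x<1.2$ and $y=b(a-b)\ge-1$.

**Step 4: a polygonal line in $K$ passes above the disc.** Let $\lambda=\phi/\Phi$ be the derivative of $\log\Phi$. Its derivative $-\lambda(u)\{u+\lambda(u)\}$ is negative, because $u\Phi(u)+\phi(u)=\int_{-\infty}^u\Phi>0$. So $\log\Phi$ is concave, and
$$\ell\{\lambda(u)\}=\log\Phi(u)-u\lambda(u).\tag{7}$$
At $c=\lambda(-z)$, formulas (5) and (7) give $\Psi(0,0,c)=\log\alpha$. Hence $Q_0=(0,0)\in K$.

For each pair $(u_j,v_j)$ in Table 1, put $\xi_j=\lambda(u_j)$ and $c_j=\lambda(v_j)$, and define $Q_j=(x_j,y_j)$ by
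$$x_j=\frac{\xi_j}{c_j},\qquad y_j=\left[1+\frac{2\{\log\alpha+c_jz-\ell(\xi_j)-\ell(c_j)\}}{c_j^2}\right]^{1/2}-1.\tag{8}$$
By (5), $\Psi(c_jx_j,c_jy_j,c_j)=\log\alpha$ exactly, so $Q_j\in K$. The last column of the table is
$$d_j=\frac{(x_j-x_{j-1})(y_j+0.51)-(y_j-y_{j-1})(x_j-0.49)}{\|Q_j-Q_{j-1}\|}.$$
This is the distance from the center of the disc to the line $Q_{j-1}Q_j$, counted as positive when the center is below the line.

*Table 1. The points $Q_1,\dots,Q_6$, computed from (7) and (8) with $z\approx1.644854$ and $\log\alpha\approx-2.995732$. The values $u_j,v_j$ are exact. Other entries are accurate to one unit in the last place.*

| $j$ | $u_j$ | $v_j$ | $\xi_j$ | $c_j$ | $\ell(\xi_j)$ | $\ell(c_j)$ | $x_j$ | $y_j$ | $d_j$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 1.60 | −1.50 | 0.11735 | 1.93868 | −0.24412 | 0.20207 | 0.0605 | 0.0607 | |
| 2 | 0.80 | −1.30 | 0.36756 | 1.77033 | −0.53212 | −0.03368 | 0.2076 | 0.1435 | 0.7080 |
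| 3 | 0.45 | −1.15 | 0.53519 | 1.64654 | −0.63589 | −0.18534 | 0.3250 | 0.1806 | 0.7082 |
| 4 | 0.15 | −1.05 | 0.70491 | 1.56532 | −0.68624 | −0.27469 | 0.4503 | 0.2003 | 0.7078 |
| 5 | −0.25 | −0.90 | 0.96355 | 1.44564 | −0.67217 | −0.39141 | 0.6665 | 0.1944 | 0.7089 |
| 6 | −1.10 | −0.70 | 1.60580 | 1.29050 | −0.23118 | −0.51562 | 1.2443 | −0.0789 | 0.7122 |

By Step 2, the polygonal line $Q_0Q_1\cdots Q_6$ lies in $K$. Since $0\le x<x_6$, it contains a point $(x,\bar y)$, and we claim that $y\le\bar y$. On the first segment this holds because the slope exceeds $0.99$, while (6) gives $y\le(0.98/1.02)x$. On each later segment it holds because $d_j>0.7073$, so that the whole disc lies below the line $Q_{j-1}Q_j$.

Finally, (5) shows that $\Psi(cx,cy,c)$ depends on $y$ only through $c^2(y+y^2/2)$, which is increasing for $y\ge-1$. Since $(x,\bar y)\in K$ and $-1\le y\le\bar y$, we conclude that $(x,y)\in K$. $\square$

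## APPENDIX B. PROOF OF THEOREM 1

For any decision rule, put
$$U=Z^{(2)}-f_2^{1/2}\delta_D,\qquad N=f_1^{1/2}\left(Z^{(1)}-f_1^{1/2}\delta_C\right)+f_2^{1/2}U.$$
Given the stage 1 data, $U$ is standard normal, so it is independent of those data. Hence $N$ is standard normal, and (1) becomes
$$Z^{\rm TOTAL}=N+f_1\delta_C+f_2\delta_D.\tag{9}$$
At $\omega_C$ and $\omega_1$, both $A_{\theta,f_1}$ and $\mathrm{UMP}_C$ reject a false hypothesis exactly when their own $Z^{\rm TOTAL}$ exceeds $z$. In particular, $\mathrm{UMP}_C$ has overall power $\Phi(\delta_C-z)$ at each.

**Part (i).** A Type I error occurs exactly when $\delta_D\le0$ and $Z^{\rm TOTAL}>z$. If $\delta_C\le0$, then by (9) an error implies $N>z$, which has probability $0.05$.

If $\delta_C>0$, an error requires $\delta_1\le0$ and $D=1$. In that case $EZ_1^{(1)}\le0$, and on the event $D=1$ we have $Z_2^{(1)}\le Z_1^{(1)}$ and $Z^{(2)}\le U$. By (1), an error therefore implies the event in (2), with $G_s=Z_s^{(1)}$, $a=(f_1p_1)^{1/2}$ and $b=(f_1p_2)^{1/2}$. Since $a^2+b^2=f_1\le0.95$, Lemma 1 bounds its probability by $0.05$.

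**Part (ii).** At $\omega_C$ we have $\delta_1=\delta_C$. So (9) reads $Z^{\rm TOTAL}=N+\delta_C$, and the overall power is $\Phi(\delta_C-z)$.

**Part (iii).** At $\omega_1$ we have $\epsilon=f_2(\delta_1-\delta_C)>0$, and (9) reads $Z^{\rm TOTAL}=N+\delta_C+\epsilon\,1[D=1]$. The overall power is therefore
$$\Phi(\delta_C-z)+P(D=1,\ z-\epsilon<N+\delta_C\le z).$$
The second term is positive, because $P(D=1)>0$ and $N$ has a nondegenerate normal distribution given the stage 1 data.

**Part (iv).** Consider a standard design whose overall power at $\omega_C$ is at least that of $A_{\theta,f_1}$. All probabilities below refer to this standard design. Let $R$ be the event that it rejects some hypothesis, and let $R^*=\{Z^{\rm TOTAL}>z\}$. By (ii), $P_{\omega_C}(R)\ge P_{\omega_C}(R^*)$.

Let $P_0$ be the distribution of the data when all four means equal $\Delta_{\min}/2$. Both null hypotheses then hold, so $P_0(R)\le\alpha=P_0(R^*)$. The distribution of the labels does not depend on $\mu$. Hence, with $\delta=n^{1/2}\Delta_{\min}/(2\sigma)$, the likelihood ratio of $P_{\omega_C}$ to $P_0$ is
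$$L=\exp\left\{\sum_{i=1}^n\frac{(Y_i-\Delta_{\min}/2)^2-(Y_i-T_i\Delta_{\min})^2}{2\sigma^2}\right\}=\exp\left(\delta Z^{\rm TOTAL}-\delta^2/2\right).$$
Put $\kappa=\exp(\delta z-\delta^2/2)$, so that $R^*=\{L>\kappa\}$. Then
$$E_0\{(1[R^*]-1[R])(L-\kappa)\}=\{P_{\omega_C}(R^*)-P_{\omega_C}(R)\}-\kappa\{P_0(R^*)-P_0(R)\}\le0.$$
The integrand is nonnegative, and $L\ne\kappa$ almost surely. So $R$ and $R^*$ differ by a $P_0$-null event.

Normal densities are positive, so this event is also null at $\omega_1$. The standard design thus has the same overall power at $\omega_1$ as $\mathrm{UMP}_C$. By (iii), this is strictly less than the overall power of $A_{\theta,f_1}$. $\square$
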